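# Identifying Causal Effects Without Knowing the Graph: Confounders, Cycles, and an Order Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which causal effects are determined by observational data when the causal graph is unknown and may contain both latent confounders and feedback cycles. We consider a single treatment in linear Gaussian models that are faithful and uniquely solvable. Our main result is a necessary and sufficient graphical criterion for identification. It applies to almost every covariance matrix whose conditional independences can be reproduced by an acyclic graph with confounders, and it compares all faithful models with that covariance, cyclic or not. The criterion adds to the known acyclic condition a count of incoming edges, which plays the role of the order condition for simultaneous equations. When the criterion holds, the effect is obtained from regressions. When it fails, every real number is a possible effect. We also treat arbitrary independence structures when all covariates are known to precede the treatment and outcome. For almost all parameters, the possible effects then form one point, two points, or the real line.

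**Keywords:** causal discovery • networks-graphs: theory • econometrics • identification

## 1. Introduction

Empirical researchers usually want a causal graph because they want a causal effect. When feedback is ruled out, the passage from one to the other is well understood: one learns an equivalence class of graphs and checks whether its members agree on the effect.

Eberhardt, Kaynar, and Siddiq (2024) argue that neither feedback nor unmeasured confounding can usually be ruled out. They give an integer program that allows both and use it to examine instrumental variables. Their method returns one graph from an equivalence class, which leaves open whether the other models that fit the data give the same effect.

They need not, even when the data show no trace of feedback. Let $a_1,a_2,e_0,\dots,e_4$ be independent standard normal variables, and let

$$
\begin{aligned}
&z=a_1+a_2+e_0,\qquad b_1=z+e_1,\qquad b_2=2z+b_1+e_2,\\
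&x=2b_1+b_2+e_3,\qquad y=x+\delta b_2+e_4 .
\end{aligned}\tag{1}
$$

The effect of $x$ on $y$ is 1. Now replace the equations for $b_1$ and $b_2$ by

$$
b_1=\tfrac15x+\tfrac15(2e_1-e_2-e_3),\qquad b_2=\tfrac52z+\tfrac12b_1+\tfrac12(e_1+2e_2).\tag{2}
$$

The new system has a stable feedback loop and one confounded pair, $b_1$ and $x$. It has the same distribution and the same d-separations as (1), but the effect is $1+\delta/10$. For generic coefficients on the graph of (1), all faithful acyclic models agree on the effect, whereas the cyclic ones leave it unrestricted.

Our main contribution is to determine when this happens. We consider linear Gaussian data whose independence structure is that of some acyclic graph with confounders. From that structure we compute one ancestor $h$ of the treatment $x$. Theorem 1 shows that, for almost every such covariance matrix, the effect of $x$ on $y$ is identified if and only if it is identified among acyclic models and every directed path from $h$ to $y$ passes through $x$. Given the equivalence class, this is checked in polynomial time, without a search over cyclic graphs.

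Section 2 reviews the framework and earlier work. Section 3 characterizes the feedback that can be hidden in a covariance matrix. Section 4 presents the criterion. Section 5 treats arbitrary independence structures with pretreatment covariates and discusses instruments. Section 6 concludes. All proofs are in the electronic companion.

## 2. Causal Graphical Models

### 2.1. Cyclic Models with Latent Confounding

A directed mixed graph (DMG) $\mathcal G$ on a finite set $V$ has directed and bidirected edges and may have cycles. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{sib}(v)$ for its *siblings*, the nodes joined to it by a bidirected edge. The *family* of a set $S$ is $\mathrm{fam}(S)=S\cup\mathrm{pa}(S)$, and $\mathrm{An}(S)$ is its set of ancestors. Directed paths may have length zero, so each node is its own ancestor and descendant.

A set $U$ is *ancestral* if $\mathrm{An}(U)=U$. Its *districts* are its connected components under bidirected edges. The *augmented graph* $\mathcal G[U]$ is the undirected graph on $U$ in which two nodes are adjacent when they lie in the family of a common district. We use d-separation in the following form (Spirtes 1995, Forré and Mooij 2017).

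**Remark 1.** Disjoint sets $S,S'$ are d-separated by $C$ if and only if $C$ separates them in $\mathcal G[\mathrm{An}(S\cup S'\cup C)]$. Separation in the augmented graph of a larger ancestral set is sufficient.

Two DMGs are *Markov equivalent* if they have the same d-separations. Fix a treatment $x$ and an outcome $y\ne x$.

**Definition 1 (Model and Effect).** A *model* is a system $\mathbf X=B\mathbf X+\epsilon$ with $\epsilon\sim N(0,\Omega)$. Here $B$ has zero diagonal, $\Omega$ is positive definite, and $R=I-B$ is invertible both with and without its row and column $x$.$^1$ Its graph has $i\to j$ when $B_{ji}\neq0$ and $i\leftrightarrow j$ when $\Omega_{ij}\ne0$. Its *effect vector* is the unique $t$ with

$$t_x=1,\qquad (Rt)_v=0\quad\text{for all }v\ne x .$$

Thus $t_y$ is the change in $y$ when an intervention raises $x$ by one unit. A model is *on* $\mathcal G$ if its graph is a subgraph of $\mathcal G$. Every d-separation in the graph of a model is a conditional independence of its covariance $\Sigma=R^{-1}\Omega R^{-\top}$ (Koster 1999). The model is *faithful* if the converse holds.

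**Definition 2 (Identified Set).** The set $\mathcal I_y(\Sigma)$ consists of the values of $t_y$ over all faithful models with covariance $\Sigma$. The effect is *identified* if this set is a single point.

### 2.2. Acyclic Independence Structures

**Assumption 1.** *The conditional independences of $\Sigma$ are exactly the d-separations of some acyclic DMG.*

This assumption concerns the observed independences only. The true model and its competitors may have cycles.

A *maximal ancestral graph* (MAG) is here an acyclic DMG in which no node is an ancestor of one of its siblings, and every nonadjacent pair can be d-separated. We use two results of Richardson and Spirtes (2002). First, every acyclic DMG is Markov equivalent to a MAG with the same ancestor relation. Second, every positive definite covariance that satisfies the d-separations of a MAG comes from a unique model on that MAG. Its coefficients are obtained by regressing each node on its parents.

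**Definition 3 (Adapted MAG).** A MAG $\mathcal M$ is *adapted to $x$* if, in every acyclic DMG Markov equivalent to it, no node is an ancestor of one of its $\mathcal M$-siblings and $x$ is not an ancestor of one of its $\mathcal M$-parents.

An adapted MAG always exists. The partial ancestral graph (PAG) of an equivalence class shows the edge marks shared by all its MAGs and puts circles elsewhere. Zhang (2008a) proves that the edges with two circles form a chordal graph. He also proves that a MAG in the class is obtained by orienting this graph acyclically without unshielded colliders and turning the remaining circles into tails. A chordal graph can be so oriented with any chosen node as a source. Choosing $x$ gives an adapted MAG, because its bidirected edges and its arrowheads at $x$ are all present in the PAG.

**Definition 4 (Visible Edge; Zhang 2008b).** An edge $x\to c$ is *visible* if some node $a$ not adjacent to $c$ has an edge into $x$, or a path into $x$ whose interior nodes are all colliders and parents of $c$.

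In Sections 3 and 4, $\mathcal M$ is an adapted MAG for $\Sigma$ and $(B,\Omega)$ is the model on $\mathcal M$ with covariance $\Sigma$. Graphical terms refer to $\mathcal M$. We write $R_v$ for row $v$ of $R$, and $\omega_v=\Omega_{vv}$. The effect vector of this model is $t^*=R^{-1}\mathbf e_x$, where $\mathbf e_x$ is a unit vector. "Almost every $\Sigma$" refers to Lebesgue measure on the free entries of $(B,\Omega)$.

### 2.3. Identification After Causal Discovery

For acyclic models, Maathuis et al. (2009) enumerate the effects compatible with an equivalence class, and Malinsky and Spirtes (2017) extend this to latent confounders. Perković et al. (2018) characterize covariate adjustment in a PAG, and Jaber et al. (2019) give a complete nonparametric identification algorithm. The visibility condition in our criterion comes from this literature, where it is called amenability.

For cyclic models, Forré and Mooij (2019) identify effects when the graph is known, and Hyttinen et al. (2012) use experiments. Dai et al. (2026) characterize equivalence with cycles and latent variables under non-Gaussian errors. A recent preprint (arXiv:2612.18781) gives conditions for identifying direct effects under non-Gaussian errors, along with a negative result for Gaussian errors. Mooij and Claassen (2020) show that the FCI algorithm remains sound and complete with cycles under faithfulness to σ-separation. Linear systems such as (2) do not satisfy that form of faithfulness.

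Our construction of alternative models builds on the cycle reversals of Richardson (1996), the row permutations of Lacerda et al. (2008), and the rotations of Ghassami et al. (2020), all developed without confounders. The main additional task is the converse: bounding the effects of all faithful models, however their cycles and confounders are arranged.

## 3. A Rank Condition for Hidden Feedback

### 3.1. Nested Chains

Let $P(v)=\mathrm{pa}(v)\cup\mathrm{sib}(v)$. The *in-degree* of $v$ is $d(v)=|P(v)|$.

**Definition 5 (Nested Chain).** A directed path $v_1\to\dots\to v_m=x$, with $m\geq1$, is a *nested chain* if

$$\mathrm{pa}(v_k)\subseteq\mathrm{fam}(v_{k-1})\quad\text{and}\quad \mathrm{sib}(v_k)\subseteq\mathrm{sib}(v_{k-1}),\qquad k=2,\dots,m.$$

A node has at most one possible predecessor, since two would be parents of each other. All nested chains are therefore terminal segments of a single longest one.

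Along a nested chain, a node that ceases to be a parent or sibling never becomes one again. The nodes lost by step $k$ form the set

$$Q_k=\big(P(v_1)\cup\{v_1,\dots,v_{k-1}\}\big)\setminus P(v_k).$$

These sets increase with $k$, and

$$|Q_k|=d(v_1)+k-1-d(v_k).\tag{3}$$

The *exclusion matrix* $A$ of the chain has a row for each $b\in Q_m$ and columns $1,\dots,m$:

$$
A_{bj}=\begin{cases}\Omega_{v_jb}, & b\in\mathrm{sib}(v_1),\\ R_{v_jb}, & \text{otherwise.}\end{cases}
$$

The entry $A_{bj}$ equals 1 if $b=v_j$, is a free parameter if $b\in P(v_j)$, and is zero otherwise. In particular, the rows in $Q_k$ vanish in columns $k,\dots,m$.

### 3.2. Characterization

The next result describes every way in which $x$ can influence the variables that appear to be its causes.

**Proposition 1 (Rank Condition).** *Let $\Sigma$ be any covariance satisfying Assumption 1.*

i. *Let $t$ be the effect vector of a faithful model with covariance $\Sigma$, and put $u=Rt$. There is a nested chain such that $u$ vanishes on $\mathrm{An}(x)\setminus\{v_1,\dots,v_m\}$, and the numbers $\lambda_j=u_{v_j}/\omega_{v_j}$ satisfy*
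$$A\lambda=0,\qquad\lambda_1\ne0.\tag{4}$$

ii. *Conversely, let $\lambda$ satisfy (4) for a nested chain. Put $u_{v_j}=\omega_{v_j}\lambda_j$, with $u=0$ off the chain, and $t=R^{-1}u$. If $t_x=1$, then $t$ is the effect vector of a faithful model with covariance $\Sigma$.*

Condition (4) asks for a combination of the chain's equations from which all nodes not adjacent to $x$ cancel. Such a combination can be mixed with the equation of $x$ without disturbing any independence. In (1), twice the equation of $b_1$ minus that of $b_2$ eliminates $z$, and this produces (2).

## 4. Identification Algorithm

### 4.1. An Order Condition

The rank condition for a simultaneous equation has a counterpart that counts excluded variables (Koopmans et al. 1950). Here a count is both necessary and sufficient for generic parameters.

**Proposition 2 (Order Condition).** *For almost every $\Sigma$, a nested chain admits a solution of (4) if and only if*
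$$d(v_1)<d(v_k)\quad\text{for all }k=2,\dots,m.\tag{5}$$

**Definition 6 (Head).** The *head* $h$ is the first node of the longest nested chain that satisfies (5).

The one-node chain satisfies (5), so $h$ exists and may equal $x$. Equivalently, $h$ is the last node of minimum in-degree on the longest nested chain.

### 4.2. Algorithm Summary and Main Result

**Algorithm 1 (EffectID)**

*Input:* A PAG, a covariance $\Sigma$ with that independence structure, and nodes $x,y$.

1. Orient the PAG into a MAG $\mathcal M$ adapted to $x$.
2. Follow the longest nested chain backward from $x$ and find $h$.
3. Check the following conditions in $\mathcal M$:
   - **(V)** Every directed path from $x$ to $y$ begins with a visible edge.
   - **(H)** Every directed path from $h$ to $y$ contains $x$.
4. If both hold, regress each node on its parents and return $\{(R^{-1})_{yx}\}$. Otherwise return $\mathbb R$.

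Both conditions reduce to reachability, so the algorithm takes a polynomial number of graph and arithmetic operations.

**Theorem 1.** *For every independence structure allowed by Assumption 1 and almost every $\Sigma$ with that structure,*

$$
\mathcal I_y(\Sigma)=\begin{cases}\{t^*_y\} & \text{if (V) and (H) hold,}\\ \mathbb R & \text{otherwise.}\end{cases}
$$

*If only acyclic models are compared, the same statement holds with (H) omitted.*

Condition (H) is therefore exactly what must be added when the assumption of acyclicity is dropped. The theorem also rules out partial identification in this setting: faithfulness gives either the value of the effect or no bound on it.

**Corollary 1.** *In the setting of Theorem 1:*

i. *The effect is zero in every faithful model if and only if $y$ is not a descendant of $h$.*

ii. *If $x$ belongs to no triangle of $\mathcal M$, then $h=x$, and allowing cycles changes none of the sets $\mathcal I_y(\Sigma)$.*

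In the graph of (1), the longest nested chain is $z\to b_1\to b_2\to x$, with in-degrees $2,1,2,2$. Hence $h=b_1$. The edge $x\to y$ is visible, but the path $b_1\to b_2\to y$ violates (H).

Now add a source $z'$ with edges into $b_1$ and $b_2$. The chain becomes $b_1\to b_2\to x$, with in-degrees $2,3,2$. Then $h=x$ and the effect is identified. Two excluded variables suffice to show that $x$ does not influence its two parents, whereas one does not.$^2$

## 5. Pretreatment Covariates and Instrumental Variables

### 5.1. Arbitrary Independence Structures

In many instrumental variable studies, the instrument and the controls are known to precede the treatment and outcome. In that case we can dispense with Assumption 1. Call a graph or model *ordered* if it has no directed edge from $\{x,y\}$ to any other node. Cycles among the covariates, feedback between $x$ and $y$, and all confounding are still allowed.

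**Theorem 2.** *Let $\mathcal M$ be any ordered DMG. For almost every model on $\mathcal M$, with $\beta=B_{yx}$ and $\beta'=B_{xy}$, the set of effects of $x$ on $y$ in faithful ordered models with the same covariance is either $\mathbb R$ or*

$$\{\beta\}\ \text{ if }\beta\beta'=0,\qquad \{\beta,1/\beta'\}\ \text{ if }\beta\beta'\neq0 .$$

*If $x\to y$ is an edge of $\mathcal M$, the set is $\mathbb R$ exactly when the following holds.*

**(C)** *In every ancestral set $U$ containing $x$ and $y$, the families of the districts of $x$ and $y$ together form a clique of $\mathcal M[U]$.*

The two-point case occurs in the supply and demand graph $a\to x\rightleftarrows y\leftarrow b$. There the data determine both equations but not which one belongs to $y$. This independence structure violates Assumption 1.

### 5.2. Discussion

An instrument $i$ with controls $W$ proposes the value $\mathrm{Cov}(i,y\mid W)/\mathrm{Cov}(i,x\mid W)$ for the effect. In the setting of Theorem 1, we can say exactly when the data can check this value. If (V) and (H) hold, it is correct in all faithful models or in none, according to whether it equals $t_y^*$. Otherwise it is correct in some faithful model, and it is wrong by any prescribed amount in another.

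This complements the procedure of Eberhardt et al. (2024), which asks whether a graph satisfying the instrument conditions fits the data. Our results concern the numerical conclusion and do not decide that graphical question.

## 6. Conclusion

For generic Gaussian data with an acyclic independence structure, we characterized the single-treatment effects that faithfulness identifies when both confounding and feedback are allowed. Hidden feedback can reach the apparent causes of the treatment only along one chain, and in-degrees determine how far it extends.

Our results are at the population level. They do not cover joint interventions, or independence structures that violate Assumption 1 when the covariates are unordered. These are natural next questions.

## Endnotes

$^1$ We require a unique equilibrium before and after the intervention, but not convergence of a particular adjustment process. Requiring $B$ to have spectral radius below one, as in Eberhardt et al. (2024), preserves the identification half of Theorem 1. We do not claim that the other half survives this restriction in general.

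$^2$ The two nonzero columns of $A$ then hold, up to sign, the coefficients of $z,z'$ in the equations of $b_1,b_2$. If this $2\times2$ block is singular, Proposition 1(ii) produces feedback again. Such covariances belong to the exceptional set of Theorem 1, and a true graph with constraints beyond conditional independence can generate them.

---

# Electronic Companion

## EC.1. Comparing Equivalent Graphs

In this section $\mathcal M$ is any DMG, and $(B,\Omega)$ is a model on $\mathcal M$ whose covariance $\Sigma$ has exactly the independences of $\mathcal M$. A second faithful model with covariance $\Sigma$ has graph $\mathcal G$ and effect vector $t$. The two graphs are Markov equivalent. Graphical terms refer to $\mathcal M$ unless $\mathcal G$ is named.

Put $u=Rt$. For ancestral $U$ we have $\Sigma_U=R_U^{-1}\Omega_UR_U^{-\top}$, where the subscript denotes a principal submatrix. Define

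$$w^U=\Sigma_U^{-1}t_U=R_U^\top\Omega_U^{-1}u_U.\tag{EC.1}$$

Two special cases will recur.

- If $c$ has no child or sibling in $U$, then $w^U_c=u_c/\omega_c$.
- If no node in the support of $u_U$ has a sibling in $U$, then $w^U=\sum_{v\in U}(u_v/\omega_v)R_v$.

We also use the following property.

**(G)** For every ancestral $U$ and $v\in U$, the support of $R_U^\top\Omega_U^{-1}\mathbf e_v$ is the family of the district of $v$ in $U$.

Property (G) holds for almost all parameters. The support is always contained in that family. For $j$ in the district, $(\Omega_U^{-1})_{jv}$ is a nonzero rational function, as one sees by retaining only a bidirected path from $v$ to $j$. Taking $B=0$, or retaining a single coefficient $B_{ja}$, shows that each entry indexed by the family is also a nonzero rational function.

**Lemma EC.1.** *Let $U$ be ancestral and $v\in\mathrm{An}_{\mathcal G}(U)$. Every separation in $\mathcal M[U]$ also holds in $\mathcal M[U\cup\mathrm{An}(v)]$.*

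*Proof.* Assume $v\notin U$. Let $a,b$ be nonadjacent in $\mathcal M[U]$, and put $C=U\setminus\{a,b\}$. By equivalence, $C$ separates $a$ from $b$ in $\mathcal G[\mathrm{An}_{\mathcal G}(U)]$. This graph contains $v$. After exchanging $a$ and $b$ if necessary, $C$ separates $\{a,v\}$ from $b$ in it.

The resulting d-separation holds in $\mathcal M$, so $C$ separates $a$ from $b$ in $\mathcal M[U\cup\mathrm{An}(v)]$. Thus a path in the latter graph with ends in $U$ and interior outside $U$ has ends that are adjacent in $\mathcal M[U]$. Any path between nodes of $U$ therefore becomes a path of $\mathcal M[U]$ when its nodes outside $U$ are deleted. □

Let $\mathcal G^+$ be $\mathcal G$ with an intervention node $f$ and an edge $f\to x$ (Pearl 2000). Define

$$\Gamma(U)=\{b\in U:\ f\text{ and }b\text{ are d-connected given }U\setminus\{b\}\text{ in }\mathcal G^+\}.$$

Call $b\in U$ an *exit* of $U$ if $b=x$, or if $b$ is a parent or sibling of a node in $\mathrm{An}(x)\setminus U$.

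**Lemma EC.2.** *Let $U$ be ancestral.*

i. *The support of $w^U$ is contained in $\Gamma(U)$.*

ii. *If $K$ is ancestral in $\mathcal G$, then $\Gamma(U\cap K)\subseteq\Gamma(U)$.*

iii. *If $x\in\mathrm{An}_{\mathcal G}(U)$, then $\Gamma(U)$ and the exits of $U$ together form a clique of $\mathcal M[U]$.*

*Proof.* (i) The error covariance of the second model is positive definite. We can therefore split a small independent Gaussian summand $X_f$ off its error at $x$, obtaining a model on $\mathcal G^+$. The vector $\mathrm{Cov}(\mathbf X,X_f)$ is a nonzero multiple of $t$. Hence $w^U$ is proportional to the coefficients in the regression of $X_f$ on $\mathbf X_U$. For $b\notin\Gamma(U)$, the coefficient of $b$ vanishes.

(ii) Let $b\in\Gamma(U\cap K)$. By Remark 1, there is a path from $f$ to $b$ in the augmented graph of $\mathcal G^+$ on $\mathrm{An}_{\mathcal G}(U\cap K)\cup\{f\}$ whose interior avoids $U\cap K$. Its interior lies in $K$, so it avoids $U$. The path persists in the larger augmented graph for $U$.

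(iii) Let $a,b$ be nonadjacent in $\mathcal M[U]$, and put $C=U\setminus\{a,b\}$. Then $C$ separates them in $\mathcal G[\mathrm{An}_{\mathcal G}(U)]$. Passing to $\mathcal G^+$ only attaches $f$ to a clique containing $x$, so they remain separated. Once $C$ is removed, the component of $f$ misses one of them, say $b$. Thus $b\notin\Gamma(U)$ and $b\ne x$.

If $x\in C$, then $x$ is the only exit. Otherwise $x$ lies in the component of $f$, so $C$ d-separates $x$ from $b$ in $\mathcal G$, and hence in $\mathcal M$. If $b$ were an exit, its edge into $\mathrm{An}(x)\setminus U$, followed by a directed path to $x$, would be unblocked by $C$. In both cases $b$ is not an exit. □

## EC.2. Properties of Adapted Graphs

Now let $\mathcal M$ be an adapted MAG. By maximality and Remark 1, two nodes $a,b$ that are adjacent in $\mathcal M[\mathrm{An}(a,b)]$ are adjacent in $\mathcal M$.

Let $\mathrm{cl}(S)$ be the smallest superset of $S$ that is ancestral in both $\mathcal M$ and $\mathcal G$.

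**Lemma EC.3.** *If $a\leftrightarrow b$ in $\mathcal M$, then $a\notin\mathrm{cl}(b)$.*

*Proof.* Suppose otherwise, and add $a\to b$ to obtain $\mathcal M'$. This graph is acyclic because $b\notin\mathrm{An}(a)$.

Take a d-separation of $\mathcal M$, and let $U$ be the set of ancestors of the nodes involved. Repeated use of Lemma EC.1 shows that the separation holds in $\mathcal M[\mathrm{cl}(U)]$. If $\mathrm{cl}(U)$ contains $b$, it contains $a$, so it is ancestral in $\mathcal M'$. The new edge joins two nodes of one district and does not change the augmented graph. Hence the d-separation holds in $\mathcal M'$.

Adding an edge creates no d-separation. So $\mathcal M'$ is Markov equivalent to $\mathcal M$, contrary to Definition 3. □

**Lemma EC.4.** *Every nested chain with $m\ge2$ has $P(v_1)\not\subseteq P(x)$.*

*Proof.* Otherwise all chain nodes have the same siblings and the same parents off the chain. By induction, the parents of each $v_k$ on the chain form a clique. The graph induced on the chain thus has no unshielded collider, and its skeleton is chordal. Reorient it acyclically, without unshielded colliders, with $x$ as a source.

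The two orientations are Markov equivalent. They are therefore linked by successive reversals of edges $a\to b$ with $\mathrm{pa}(b)=\mathrm{fam}(a)$ (Chickering 1995). At each step this equality also holds in the whole graph, and $\mathrm{sib}(a)=\mathrm{sib}(b)$. Such a reversal turns a MAG into a Markov equivalent MAG (Zhang and Spirtes 2005). The final graph contains $x\to v_{m-1}$, contrary to Definition 3. □

The next lemma is a linear version of Zhang's (2008b) observation that invisible edges can be confounded.

**Lemma EC.5.** *If $x\to c$ is not visible, then for every $\gamma\in\mathbb R$, some faithful acyclic model with covariance $\Sigma$ has effect vector $t^*+\gamma R^{-1}\mathbf e_c$.*

*Proof.* Let $\Delta$ be the district of $x$ in $\mathrm{An}(c)$. It does not contain $c$. An ancestor of $c$ that is adjacent to $c$ is a parent of $c$. Invisibility and induction along bidirected paths from $x$ therefore give $\mathrm{fam}(\Delta)\subseteq\mathrm{pa}(c)$.

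By invisibility again, a node outside $\Delta$ with a sibling in $\Delta$ is adjacent to $c$. It is not a parent of $c$, since it would then lie in $\Delta$. It is not a child of $c$, since it would then descend from its sibling. So it is a sibling of $c$.

Replace $R_c$ by $R_c-\gamma R_x$ and $\epsilon_c$ by $\epsilon_c-\gamma\epsilon_x$. This preserves $\Sigma$ and gives the stated effect vector. It adds no directed edge, and it adds bidirected edges only between $c$ and $\{x\}\cup\mathrm{sib}(x)$.

Consider an ancestral set containing $c$. If the district of $x$ in it is larger than $\Delta$, that district already contains $c$. If it equals $\Delta$, its family lies in $\mathrm{fam}(c)$. In both cases the augmented graph gains no edge. Every d-separation of $\mathcal M$ survives, so the new model is faithful. □

## EC.3. Proofs of the Main Results

### Proof of Proposition 1(i)

**Step 1: Bidirected edges.** Let $D$ be the set of descendants, in $\mathcal M$, of the support of $t$. Both $t$ and $u$ vanish outside $D$. A node with $t_v\ne0$ is a descendant of $x$ in $\mathcal G$. Therefore Lemma EC.2(iii) applies to every ancestral set that meets $D$, and $\mathrm{cl}(x)\subseteq\mathrm{cl}(v)$ for every $v\in D$. By Lemma EC.3,

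$$\text{no bidirected edge joins }D\text{ to }\mathrm{cl}(x).\tag{EC.2}$$

Note that $\mathrm{An}(x)\subseteq\mathrm{cl}(x)$.

**Step 2: The set $S=D\cap\mathrm{An}(x)$ is a nested chain.** Suppose that neither of $a,b\in S$ is an ancestor of the other. Both are exits of $\mathrm{An}(a,b)$, so they are adjacent in $\mathcal M$. The edge must be bidirected, contrary to (EC.2). Hence $S$ is totally ordered by ancestry, say $v_1,\dots,v_m=x$. Directed paths between nodes of $S$ stay in $S$, so $v_{k-1}\to v_k$ for each $k\ge2$.

Let $b\in P(v_k)\setminus\{v_{k-1}\}$. The set $\mathrm{An}(b,v_{k-1})$ omits $v_k$. Thus $b$ and $v_{k-1}$ are exits of it, and they are adjacent in $\mathcal M$.

- Suppose $b\to v_k$. By (EC.2), $b$ is not a sibling of $v_{k-1}$. It is not a child, since it would then lie in $S$ between $v_{k-1}$ and $v_k$. So it is a parent.
- Suppose $b\leftrightarrow v_k$. By (EC.2), $b$ lies in neither $D$ nor $\mathrm{An}(x)$. So it is a sibling of $v_{k-1}$.

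The chain is therefore nested. No proper ancestor of $v_1$ lies in $D$, so $u_{v_1}=t_{v_1}\ne0$.

**Step 3: The equations.** For $U=\mathrm{An}(x)$, (EC.1) and (EC.2) give $w^U=\sum_j\lambda_jR_{v_j}$. The node $x$ is an exit, and its neighbors in $\mathcal M[U]$ are its parents. By Lemma EC.2, $w^U$ is supported on $\mathrm{fam}(x)$. This proves $(A\lambda)_b=0$ for $b\in Q_m\setminus\mathrm{sib}(v_1)$.

Put $g_z=\sum_j\lambda_j\Omega_{v_jz}$ for $z\in\mathrm{sib}(v_1)$, and $g_z=0$ otherwise. It remains to show that $g_z=0$ for $z\notin\mathrm{sib}(x)$. Suppose not, and choose a counterexample $z$ that has no other counterexample among its ancestors.

By (EC.2), $z\notin D\cup\mathrm{An}(x)$. Hence $z$ is not adjacent to $x$. In $U=\mathrm{An}(z,x)$, it has no child, and $u_U$ is supported on $S$. Extending $\lambda$ by zeros gives $\Omega_U\lambda=u_U+g_U$. Lemma EC.2 now yields

$$0=w^U_z=(\Omega_U^{-1}u_U)_z=-(\Omega_U^{-1}g_U)_z .$$

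The district of $z$ in $U$ does not contain $x$, so it contains no sibling of $x$. Any other member with nonzero $g$ would lie outside $\mathrm{An}(x)$ and so be a counterexample in $\mathrm{An}(z)$. The last expression therefore equals $-(\Omega_U^{-1})_{zz}g_z\neq0$, a contradiction. □

### Proof of Proposition 1(ii)

If $m=1$, then $t=t^*$. Assume $m\ge2$. We associate with a row vector $r$ the error $r\mathbf X$, and we call two rows correlated when their errors are.

**Step 1: New equations.** Define

$$W_k=\sum_{j\le k}\lambda_jR_{v_j},\qquad s_k=W_kt=\sum_{j\le k}\omega_{v_j}\lambda_j^2>0,$$

$$N_k=R_{v_k}-\frac{u_{v_k}}{s_{k-1}}W_{k-1},\qquad k=2,\dots,m.$$

Then $N_kt=0$. Choose $\gamma$ so that $\rho=R_x+\gamma W_{m-1}$ has $\rho t\ne0$. The rows $N_2,\dots,N_m$ are independent by triangularity. Together with $\rho$, they form a basis of the span of $R_{v_1},\dots,R_{v_m}$. Replace the chain's rows by this basis, which leaves $\Sigma$ unchanged.

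The new rows form an invertible block on the chain's columns. Since $t$ vanishes on $\mathrm{pa}(v_1)$, the kernel of the $N_k$ on those columns is spanned by the restriction of $t$. As $t_x=1$, the $N_k$ form an invertible block on the columns $v_1,\dots,v_{m-1}$.

A nonzero term of its determinant assigns each $N_k$ to a distinct node at which it is nonzero. Assign $\rho$ to $x$, and rescale the rows to have unit diagonal. The resulting matrix is invertible, and all its rows except $\rho$ annihilate $t$. It is therefore also invertible without row and column $x$. We have a model with effect vector $t$. Call its graph $\mathcal H$.

**Step 2: Edges of $\mathcal H$.** Say that a row *fits* $v_k$ if it is supported on $\mathrm{fam}(v_k)$ and is uncorrelated with $R_z$ for every off-chain $z\notin\mathrm{sib}(v_k)$. The row $R_{v_k}$ fits $v_k$. So does $W_{k-1}$, by the equations of (4) indexed by $Q_k$. Hence $N_k$ fits $v_k$, and $\rho$ fits $x$.

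The original chain errors are uncorrelated, because $\mathcal M$ is a MAG. Thus $\mathrm{Cov}(W_k\mathbf X,r\mathbf X)=rt$ for every $r$ in the span of $R_{v_1},\dots,R_{v_k}$. For $j<k$, it follows that $N_j$ is uncorrelated with both $W_{k-1}$ and $R_{v_k}$. The only two new rows that can be correlated are $N_m$ and $\rho$.

Let $\phi$ send the node assigned $N_k$ to $v_k$, and fix all other nodes. Then $\mathrm{fam}_{\mathcal H}(v)\subseteq\mathrm{fam}(\phi(v))$, and siblings in $\mathcal H$ have images that are equal or are siblings in $\mathcal M$. Consequently, every ancestral $U$ containing $x$ is ancestral in $\mathcal H$ and satisfies $\mathcal H[U]\subseteq\mathcal M[U]$.

**Step 3: Faithfulness.** Take a d-separation of $\mathcal M$, and let $U$ be the set of ancestors of the nodes involved. If $v_1\notin U$, no equation in $U$ has changed, and the d-separation holds in $\mathcal H$.

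Otherwise add the missing chain nodes to $U$ in order. The parents of $v_k$ lie in $\mathrm{fam}(v_{k-1})$, and its siblings in the current set lie in the district of $v_{k-1}$. Adding $v_k$ therefore keeps the set ancestral and only attaches a new vertex to a clique of the augmented graph. The separation persists. Once $x$ is included, Step 2 transfers it to $\mathcal H$. □

### Proof of Proposition 2

A square submatrix of $A$ has a determinant that is not identically zero whenever its nonzero positions contain a perfect matching. Indeed, the free entries are distinct variables and each column has at most one constant nonzero entry, so different matchings give different monomials.

Suppose (5) fails, and let $k\ge2$ be the first index with $d(v_k)\le d(v_1)$. Take a nonempty set $I\subseteq\{1,\dots,k-1\}$ with least element $i$, and put

$$p=|P(v_i)\setminus P(v_k)|,\qquad q=|P(v_k)\cap\{v_i,\dots,v_{k-1}\}|.$$

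Then $d(v_k)=d(v_i)-p+q$. Since $d(v_i)\ge d(v_k)$, we have $p\ge q$.

The $p$ nodes of $P(v_i)\setminus P(v_k)$ index rows in $Q_k$ that are nonzero in column $i$. At least $|I|-q$ of the nodes $v_j$, $j\in I$, index further rows in $Q_k$, each with a 1 in column $j$. So the columns $I$ meet at least $|I|$ rows of $Q_k$. By Hall's theorem, these rows generically have rank $k-1$ on the first $k-1$ columns. They vanish on the other columns, so $A\lambda=0$ forces $\lambda_1=0$.

Suppose now that (5) holds. By (3), $|Q_k|\le k-2$ for $k\ge2$. Delete column 1. Since $Q_2=\emptyset$, the support of each row is a nonempty interval in $\{2,\dots,m-1\}$. For such a family it suffices to check Hall's condition on intervals $[i,k]$.

- If $i\ge3$, only the rows $v_i,\dots,v_k$ can be supported inside $[i,k]$.
- If $i=2$, such rows belong to $Q_{k+1}$, so there are at most $k-1$ of them.

Hence $A$ without column 1 generically has full row rank. There is then a solution of (4) with $\lambda_1=1$ whose entries are rational functions of the entries of $A$. □

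### Proof of Theorem 1

Each genericity condition below removes the zero set of a nonzero rational function, and there are finitely many such conditions. Recall that $(R^{-1})_{ba}$ is the sum, over directed paths from $a$ to $b$, of the products of their coefficients.

**Step 1: If (V) fails, every value occurs.** There is an invisible edge $x\to c$ with $c\in\mathrm{An}(y)$. Generically $(R^{-1})_{yc}\ne0$. Lemma EC.5 gives every real effect using acyclic models.

**Step 2: If (H) fails, every value occurs.** Here $h\ne x$. Take the nested chain starting at $h$ and the rational solution $\lambda$ from the proof of Proposition 2. Column $m$ of $A$ is zero. We may therefore multiply $\lambda_1,\dots,\lambda_{m-1}$ by any $\gamma\ne0$ and then choose $\lambda_m$ so that $t_x=1$. Proposition 1(ii) gives a faithful model with

$$t_y=t_y^*+\gamma\sum_{j<m}\omega_{v_j}\lambda_j\pi_j,$$

where $\pi_j$ sums over the directed paths from $v_j$ to $y$ that avoid $x$. Because (H) fails, $\pi_1$ is a nonzero polynomial. Neither $\lambda_j$ nor $\pi_j$ depends on $\omega_{v_1}$, so the displayed sum is generically nonzero. Varying $\gamma$ gives every value other than $t^*_y$, which is attained on $\mathcal M$.

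**Step 3: Setting up the converse.** Assume (V), and take a faithful model with covariance $\Sigma$, graph $\mathcal G$, and effect vector $t$. Assume also that (H) holds or that $\mathcal G$ is acyclic. We show that $t_y=t_y^*$.

Let $u$, $D$, $S=\{v_1,\dots,v_m\}$, and $\lambda$ be as in the proof of Proposition 1(i). By Proposition 2, this chain is a terminal segment of the chain starting at $h$.

If $\mathcal G$ is acyclic, then $m=1$. Otherwise $W_{m-1}=\sum_{j<m}\lambda_jR_{v_j}$ would be supported on $\mathrm{pa}(x)$ and satisfy $W_{m-1}t>0$, whereas $t$ vanishes on $\mathrm{pa}(x)$ by Definition 3.

In either case, every directed path from $S$ to $y$ contains $x$. Put

$$J=\{v\notin\mathrm{An}(x):u_v\ne0\}\subseteq D.$$

If $J\cap\mathrm{An}(y)=\emptyset$, expanding $t=R^{-1}u$ along paths gives $t_y=t_y^*t_x=t_y^*$. Suppose instead that this intersection is nonempty, and choose $c$ in it with no proper ancestor in $J$. We derive a contradiction.

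**Step 4: Structure of $J$.** We claim that

$$v\in\Gamma(U)\quad\text{whenever }U\text{ is ancestral and }v\in J\cap U\text{ has no child in }U.\tag{EC.3}$$

By Lemma EC.3, $v$ has no sibling in $U'=U\cap\mathrm{cl}(v)$. Hence $w^{U'}_v=u_v/\omega_v\ne0$, and parts (i) and (ii) of Lemma EC.2 prove the claim.

Apply (EC.3) and Lemma EC.2(iii) to $\mathrm{An}(v,v')$ for $v,v'\in J$. If neither is an ancestor of the other, they are adjacent in $\mathcal M$ and so are siblings.

Next take $U=\mathrm{An}(x,c)$. The node $c$ has no child in $U$. It has no sibling there either, by (EC.2) and the definition of a MAG. Its neighbors in $\mathcal M[U]$ are therefore its parents. Since $c\in\Gamma(U)$ and $x$ is an exit,

$$x\to c\qquad\text{and}\qquad\Gamma(U)\subseteq\mathrm{fam}(c).\tag{EC.4}$$

**Step 5: The chain has one node.** Suppose $m\ge2$, so that (H) holds. No $v_j$ with $j<m$ is a parent of $c$, since that would give a directed path from $h$ to $y$ avoiding $x$.

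With $U$ as in (EC.4), put $U'=U\cap\mathrm{cl}(x)$. By the choice of $c$, the vector $u_{U'}$ is supported on $S\cup\{c\}$. By (EC.2), none of these nodes has a sibling in $U'$. For $j<m$, (EC.4) and Lemma EC.2 then give

$$0=w^{U'}_{v_j}=\sum_i\lambda_iR_{v_iv_j}.$$

It follows that $\lambda_i=\lambda_m(R_S^{-1})_{xv_i}$ for all $i$, and $\lambda_m\ne0$ because $\lambda_1\neq0$. By Lemma EC.4 there is a node $b\in P(v_1)\cap Q_m$. Its equation in (4) becomes

$$\sum_iA_{bi}(R_S^{-1})_{xv_i}=0.$$

The left side is a nonzero polynomial, since the coefficient of the free parameter $A_{b1}$ is a nonempty path sum. This is excluded for generic parameters. Hence $m=1$ and $u=\mathbf e_x+\sum_{v\in J}u_v\mathbf e_v$.

**Step 6: Contradiction with visibility.** By (V), the edge $x\to c$ is visible. Let $a$ be as in Definition 4, and now put $U=\mathrm{An}(a,c)$. Then $a$ lies in the family of the district of $x$ in $U$, and it is not adjacent to $c$ in $\mathcal M[U]$.

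The node $a$ is a parent or sibling of a parent of $c$, so it is not a descendant of $c$. Hence $c$ has no child in $U$, and $c\in\Gamma(U)$ by (EC.3). Lemma EC.2 gives $w^U_a=0$.

Every other node of $J\cap U$ is neither an ancestor nor a descendant of $c$. By Step 4 it is a sibling of $c$. All of $J\cap U$ thus lies in the district of $c$, whose family omits $a$. By (EC.1) and (G),

$$w^U_a=(R_U^\top\Omega_U^{-1}\mathbf e_x)_a\ne0,$$

a contradiction. □

### Proof of Corollary 1

(i) If $y$ is not a descendant of $h$, then (V) and (H) hold vacuously and $t^*_y=0$. If it is a descendant, either the effect is not identified or (H) supplies a directed path from $x$ to $y$. In the latter case $t^*_y\ne0$ generically.

(ii) Suppose $h\ne x$, and take the chain starting at $h$. A second member of $P(x)$ would form a triangle with $x$ and $v_{m-1}$. So $d(x)=1$ and $d(h)=0$, contrary to Lemma EC.4. □

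### Proof of Theorem 2

For almost all parameters, the model has graph $\mathcal M$, satisfies (G), and is faithful, since d-separation is complete for linear Gaussian models (Spirtes 1995, applied with a latent parent in place of each bidirected edge). Section EC.1 therefore applies.

If $\beta\beta'\ne0$, exchange the equations of $x$ and $y$ and rescale them. This preserves the ancestral sets and their augmented graphs. It gives a faithful ordered model with effect $1/\beta'$, which differs from $\beta$ because $R$ is invertible.

Suppose a faithful ordered model, with graph $\mathcal G$, has an effect $b$ outside the finite set in the theorem. Its effect vector is $t=\mathbf e_x+b\mathbf e_y$, so

$$u=(1-b\beta')\mathbf e_x+(b-\beta)\mathbf e_y,\qquad u_y\ne0 .$$

**Step 1: Condition (C) holds.** Let $U$ be ancestral and contain $x$ and $y$. Suppose first that $u_x\ne0$. If (C) failed at $U$, there would be two nonadjacent nodes, one in each of the two families and neither in both. By (G), $w^U$ would be nonzero at both, contrary to Lemma EC.2.

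If $u_x=0$, then $b=1/\beta'$, so $\beta=0$ by the choice of $b$. Thus $x$ has no child, and $x$ with its neighbors in $\mathcal M[U]$ forms the family of its district. By (G), the support of $w^U$ is the family of the district of $y$. Since $x$ is an exit, Lemma EC.2 places this second family inside the first. Again (C) holds.

**Step 2: Every value occurs.** Fix $b'\in\mathbb R$. The block of $R$ on $\{x,y\}$ is invertible, so some combination of $R_x$ and $R_y$ has entries $(-b',1)$ at $(x,y)$. Assign it to $y$. If $\beta'=0$, keep $R_x$. Otherwise assign to $x$ any linearly independent combination with entry 1 at $x$. This is an ordered model with covariance $\Sigma$ and effect $b'$.

To check faithfulness, take a d-separation of $\mathcal M$, and let $U$ be the set of ancestors of the nodes involved. If $y\notin U$, no equation in $U$ has changed.

If $y\in U$ but $x\notin U$, then $\beta=0$. Hence $b\ne0$ and $x\in\mathrm{An}_{\mathcal G}(U)$. Lemma EC.1 lets us enlarge $U$ to contain $x$ while keeping the separation.

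We may thus assume that $U$ contains $x$ and $y$. It is ancestral in the new graph. Each new district has its family inside the family of an old district, or inside the union in (C). The augmented graph gains no edge, and the d-separation survives.

This proves the first assertion. If $x\to y$ is an edge of $\mathcal M$, the enlargement is never needed, so Step 2 uses only (C). Together with Step 1, this proves the second assertion. □
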